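\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Optimal Barriers on Generalized Power Cones\\ and Other Semi-Homogeneous Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal barrier parameter of every generalized power cone $\{\|z\|\le x_1^{\alpha_1}\cdots x_n^{\alpha_n}\}$, in every dimension, and give a barrier attaining it. The parameter equals $n$ if no exponent exceeds $1/2$. Otherwise it lies in $(n,n+1]$, is given by an explicit formula, and is attained by a weighted form of the canonical barrier. The value $n$ persists when the orthant is replaced by an arbitrary homogeneous cone of rank $n$. This extends the theorem of G\"uler and Tun\c cel to a large class of semi-homogeneous cones. It follows from a composition rule under which two barrier parameters can combine by their maximum instead of their sum. The same rule proves a conjecture of Chares. As an application we obtain the optimal parameter of all four-dimensional semi-homogeneous cones outside the strictly asymmetric two-sided families, and of an open part of those families.
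\end{abstract}

\section{Introduction}

A \emph{$\nu$-barrier} on a proper convex cone $K$ is a convex $C^3$ function $F:K^\circ\to\R$ satisfying
\begin{equation}\label{eq:barrier}
 |F'''(x)[h,h,h]|\le2\big(F''(x)[h,h]\big)^{3/2},\qquad F(tx)=F(x)-\nu\log t,\qquad F|_{\partial K}=+\infty .
\end{equation}
An interior-point method based on $F$ takes $O(\sqrt\nu\log(1/\varepsilon))$ iterations \cite{NN}. The infimum $\nu(K)$ of the possible values of $\nu$ is the \emph{optimal parameter} of $K$. It is at most $\dim K$, by virtue of the canonical barrier \cite{H14}. On a homogeneous cone it equals the rank, by a theorem of G\"uler and Tun\c cel \cite{GT}.

The next class in order of symmetry consists of the semi-homogeneous cones, whose automorphism group has an orbit of codimension at most one. Valiakhmetov, Obzherin, Chernov and Hildebrand \cite{V} classified them in dimension four. They proposed these cones for conic modeling because the canonical barrier is obtained from an ordinary differential equation (see also \cite{V2}). This raises the question of what the best barrier on such a cone is, and whether it is the canonical one.

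The question has been open already for the generalized power cone
\begin{equation}\label{eq:gpc}
 \{(x,z)\in\R^n_+\times\R^m:\ \|z\|\le x_1^{\alpha_1}\cdots x_n^{\alpha_n}\}.
\end{equation}
In dimension three, with exponents $1-c$ and $c\le\frac12$, Nesterov \cite{N12} gave a $4$-barrier. Chares \cite{Ch} gave a $3$-barrier and conjectured that a simple modification of it is a $(3-2c)$-barrier. Hildebrand \cite{H13} found a lower bound. Recently Zhang, Fu and Dai \cite{ZFD} proved that the optimal parameter in dimension three is $3/(1+c)$. For general $n$ and $m$, Roy and Xiao \cite{RX} proved the upper bound $n+1$.

We solve the problem for all $n$, $m$ and $\alpha$. We also consider power cones built over arbitrary homogeneous cones. These include the nonabelian mixed-power cones of \cite{V} and the cones $\{\|z\|\le(\det X)^{1/n}\}$.

There are two regimes. If all exponents are at most $\frac12$, we continue the barrier along complex lines and read off self-concordance from the boundary values of its imaginary part. The underlying formula is the exponential representation of Pick functions \cite{AD}. For the logarithm of a hyperbolic polynomial it reduces to the eigenvalue computation of G\"uler \cite{G97}. Integral representations of Pick functions were used in \cite{FT,FS,HSF} to verify the compatibility condition of \cite{NN}. In that approach a full barrier for the domain is added to the barrier for the constraint, so the parameters add. Our criterion shows that much of the added barrier can be omitted.

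If one exponent exceeds $\frac12$, the optimal parameter is in general not an integer. We attain it by inserting weights into the formula for the canonical barrier from \cite{H14,V2}. For the lower bound we adopt from \cite{ZFD} the idea of tracking the Hessian in the direction transversal to the orthant. We combine it with averaging along a one-parameter group of automorphisms. No symmetry of the competing barrier is assumed.

Section~\ref{sec:notation} introduces the cones, and Section~\ref{sec:results} states the results. Sections~\ref{sec:phase} and~\ref{sec:dominant} treat the two regimes. Section~\ref{sec:four} applies them to the list in \cite{V}. The computation for a Lorentz cone as base is carried out in the appendix.

\section{Power cones and notation}\label{sec:notation}

At a given point $x$ we write
\[
 Q=F''(x),\qquad T=-\tfrac12F'''(x),\qquad \|h\|_x^2=Q(h)=Q(h,h),\qquad T(h)=T(h,h,h).
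\]
Self-concordance means that $T(h)\le Q(h)^{3/2}$ for all $h$. We use the following facts from \cite[Chapter~2]{NN}. Every $\nu$-barrier satisfies
\begin{equation}\label{eq:dikin}
 \|h\|_x\le1\ \Rightarrow\ x+h\in K,\qquad h\in K\ \Rightarrow\ \|h\|_x\le-F'(x)h,\qquad -F'(x)x=\nu .
\end{equation}
Dual cones have the same optimal parameter. Passing to a linear section through the interior does not increase it.

Every homogeneous cone $C$ of rank $n$ has the following realization \cite{I}. It is the set of positive semidefinite matrices in a linear space of real symmetric matrices with $n\times n$ blocks. This space contains the block diagonal matrices with scalar blocks. The Cholesky factor of each $x\in C^\circ$ has scalar diagonal blocks, whose squares $\rho_1(x),\dots,\rho_n(x)$ we call the \emph{pivots}. A triangular group acts transitively on $C^\circ$ and multiplies the pivots by constants.

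The pivots are Schur complements. They are therefore rational, $1$-homogeneous, and concave on $C^\circ$, and $\Im\rho_i(x)>0$ whenever $\Im x\in C^\circ$. The leading principal minors are monomials in the pivots, so membership in $C^\circ$ is decided by their signs. For $C=\R^n_+$ the pivots are the coordinates.

\begin{definition}[Power cone over a homogeneous cone]
Let $C$ be homogeneous of rank $n\ge2$, let $\alpha\in\R^n$ be a probability vector, and let $B$ be a convex body with $0$ in its interior. Put
\[
 \psi=\prod_i\rho_i^{\alpha_i},\qquad K(C,\alpha,B)=\cl\{(x,z):x\in C^\circ,\ z\in\psi(x)B^\circ\}.
\]
We number the pivots so that $\alpha_1=\max_i\alpha_i$, regardless of their order in the matrix.
\end{definition}

This cone is proper. If $B$ is a Euclidean ball, it is semi-homogeneous with orbit invariant $\|z\|/\psi(x)$.

\begin{definition}[Critical weight]
Let $s(u)=3u^2-2u^3$. Put $\omega(\alpha)=1$ if $\alpha_1\le\frac12$, and otherwise
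\begin{equation}\label{eq:omega}
 \omega(\alpha)=\max\left\{\frac{1-\sum_{i\ge2}s(h_i)}{s(h_1)}\ :\ h\in[0,1]^n,\ \alpha\cdot h=\frac12\right\}.
\end{equation}
\end{definition}

The constraint in \eqref{eq:omega} forces $h_1>0$, so the maximum exists. Lemma~\ref{lem:extremal} will show that $1<\omega\le2$ when $\alpha_1>\frac12$. It also shows that $\omega(1-c,c,0,\dots,0)=(2-c)/(1+c)$ for $0\le c<\frac12$.

\section{The optimal parameters}\label{sec:results}

\begin{theorem}[Optimal barriers on power cones]\label{thm:main}
Let $B$ be the Euclidean unit ball in $\R^m$, $m\ge1$, and let $K=K(C,\alpha,B)$. Then
\[
 \nu(K)=n-1+\omega(\alpha)
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $\alpha_1\le\frac12$, and $C$ is any homogeneous cone. An optimal barrier is
\begin{equation}\label{eq:simple}
 -\log\big(\psi^2-\|z\|^2\big)-\sum_i(1-2\alpha_i)_+\log\rho_i .
\end{equation}
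\item[(b)] $\alpha_1>\frac12$, and $C$ is an orthant or has rank two. With $a=(\omega(\alpha),1,\dots,1)$, an optimal barrier is
\begin{equation}\label{eq:weighted}
 -\sum_ia_i\log\rho_i+\frac12\sum_ia_i\log(a_i+\alpha_it),\quad\text{where $t\ge0$ solves}\quad
 \prod_{\alpha_i>0}\Big(\frac{\alpha_it}{a_i+\alpha_it}\Big)^{\alpha_i}=\frac{\|z\|^2}{\psi^2}.
\end{equation}
\end{enumerate}
For every $C$ and $\alpha_1>\frac12$, the function \eqref{eq:simple} is a barrier and $n-1+\omega(\alpha)\le\nu(K)\le n-1+2\alpha_1$. These two bounds differ by less than $1/6$.
\end{theorem}

Cases (a) and (b) together cover all cones \eqref{eq:gpc}. For $C=\R^2_+$ and $m=1$ we recover the value $3/(1+c)$ of \cite{ZFD}, and the assertion about \eqref{eq:simple} is the conjecture of Chares.

The canonical barrier of \eqref{eq:gpc} restricts on $z=0$ to $-\sum(1+m\alpha_i)\log x_i$ plus a constant. A self-concordant multiple of it therefore has parameter at least $(n+m)/(1+m\min_i\alpha_i)$. If $\alpha_1\le\frac12$, this exceeds $\nu(K)=n$ unless all exponents are equal. So rescaling the canonical barrier does not in general give an optimal one.

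Part (a) is a special case of the next theorem.

\begin{theorem}[Composition rule]\label{thm:comp}
Let $\Omega$ be a homogeneous cone of rank $N\ge2$ with pivots $\sigma_j$. Let $\Phi=-\sum_j\kappa_j\log\sigma_j$ with all $\kappa_j\ge1$, and put $\kappa=\sum_j\kappa_j$. Fix $e\in\Omega^\circ$ and a nonzero subspace $E\subset\ker\Phi'(e)$, and let $B=\{z\in E:e+z\in\Omega\}$. Then
\begin{equation}\label{eq:comp}
 F(x,z)=\Phi\big(\psi(x)e+z\big)-\sum_i(1-\kappa\alpha_i)_+\log\rho_i(x)
\end{equation}
is a barrier on $K(C,\alpha,B)$ with parameter $\sum_i\max(1,\kappa\alpha_i)$. It is optimal if $\kappa\alpha_1\le1$. It is also optimal if $\kappa\alpha_i\ge1$ for all $i$ and the cone over $B$ has optimal parameter $\kappa$.
\end{theorem}

For equal exponents the parameter is $\max(n,\kappa)$. As an example, consider the cone
\[
 \{(X,Z)\in S^n_+\times\R^{k\times l}:\ \|Z\|_{\rm op}\le(\det X)^{1/n}\},\qquad k\le l .
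\]
Its optimal parameter is $\max(n,k+1)$. To see this, take $\Phi=-\log u-\log\det(Y-ZZ^T/u)$ on the cone where $u>0$ and $Y\succ ZZ^T/u$, and let $e$ be the point $u=1$, $Y=I$, $Z=0$. The cone over $B$ has the epigraph of the $\infty$-norm on $\R^k$ as a section, and that epigraph has optimal parameter $k+1$ \cite{H13}.

\begin{theorem}[Dimension four]\label{thm:four}
The optimal parameters of the cones in Table~\ref{tab:four} are as displayed.
\end{theorem}

By the classification in \cite{V}, the non-homogeneous semi-homogeneous cones in $\R^4$ which are missing from the table are of three types. They are $K^N_{\gamma,b,1}$, $K^{p,3}_{b,1}\times\R_+$, and the $K^{p,q,r}_{b,1}$ not covered by row 4, each with $0<b<1$. For these cones we obtain only bounds, namely those of Theorem~\ref{thm:comp} and Proposition~\ref{prop:lower}.

\begin{table}[ht]
\centering\small
\caption{Optimal parameters in dimension four. The names and parameter ranges are those of \cite{V}. The interior of each cone is the set where the listed functions are positive. Here $d=2x-y^2/z$, $H_\gamma=d^{\gamma/2}z^{1-\gamma/2}$, and $G=x^{1/p}y^{1/q}z^{1/r}$ with $1/p+1/q+1/r=1$. The values $r=\infty$ and $a=0$ are allowed and give the products with $\R_+$.}
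\label{tab:four}
\medskip
\begin{tabular}{rlll}
\toprule
&cone&defining functions&$\nu(K)$\\
\midrule
1&$K^{2,2}_\lambda$, $0<\lambda\le\frac12$&$x,\ y,\ x^\lambda y^{1-\lambda}-\sqrt{z^2+w^2}$&$3/(1+\lambda)$\\
2&$K^N_{\gamma,1,1}$, $0<\gamma<2$&$z,\ d,\ H_\gamma\pm w$&$6/(3-|\gamma-1|)$\\
3&$K^{p,q,r}_{1,1}$, $p\le q\le r$&$x,\ y,\ z,\ G\pm w$&$2+\omega(1/p,1/q,1/r)$\\
4&$K^{p,q,r}_{b,1}$, $0<b\le1$, $p,q,r\ge1+1/b$&$x,\ y,\ z,\ G-w,\ bG+w$&$3$\\
\midrule
5&$K_{\rm par}$&$y,\ z,\ z\log(y/z)-x-w^2/z$&$3$\\
6&$K^N_{0,1,1}$&$z+w,\ z-w,\ d$&$3$\\
7&$K^N_{2,1,1}$&$z,\ d+w,\ d-w$&$3$\\
8&$K^N_{\gamma,1,\infty}$, $0<\gamma<2$&$z,\ d,\ H_\gamma+w$&$3$\\
9&$K^N_{{\rm ext},\gamma}$, $\gamma>2$&$z,\ w,\ d+w^{2/\gamma}z^{1-2/\gamma}$&$3$\\
10&$K^N_{\log}$&$z,\ d,\ z\log(d/z)-w$&$3$\\
11&$K^N_{\log,2}$&$z,\ w,\ d+2w\log(z/w)$&$3$\\
\midrule
12&$K^N_{\gamma,0,1}$, $0<\gamma<2$&$z,\ d,\ w,\ H_\gamma-w$&$3$\\
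13&$K^N_{{\rm mix},\gamma}$, $\gamma<0$&$z,\ d,\ w-H_\gamma$&$3$\\
\midrule
14&$K_{{\rm pow},a}$&$y,\ z,\ w,\ z\log(y/z)+az\log(w/z)-x$&$4$\\
15&$K^{p,q,r}_{1,\infty}$&$x,\ y,\ z,\ G+w$&$4$\\
16&$K^{p,q,r}_{0,1}$&$x,\ y,\ z,\ w,\ G-w$&$4$\\
\bottomrule
\end{tabular}
\end{table}

\section{A criterion for self-concordance}\label{sec:phase}

Let $\HH$ be the upper half-plane. Powers and logarithms on $\HH$ are principal branches.

\begin{lemma}[Phase criterion]\label{lem:phase}
Let $K$ be a proper cone, and let $F$ be real analytic on $K^\circ$ with $F(tx)=F(x)-\nu\log t$. For $x\in K^\circ$ and a vector $h$, put $\lambda=\inf\{u:ux-h\in K^\circ\}$. Suppose that for all $x$ and $h$ the following hold.
\begin{enumerate}
\item[(i)] The function $f(\zeta)=F(\zeta x-h)$, $\zeta>\lambda$, continues holomorphically to $\HH$ with $0\le-\Im f\le\pi\nu$.
\item[(ii)] The \emph{phase} $\xi(u)=-\pi^{-1}\Im f(u+i0)$ is at least $1$ for almost all $u<\lambda$.
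\end{enumerate}
Then $F$ is a $\nu$-barrier. Moreover, with $\xi_0=\xi-\nu\one_{u<0}$,
\begin{equation}\label{eq:moments}
 -F'(x)h=\int\xi_0\,du,\qquad Q(h)=2\int u\,\xi_0\,du,\qquad T(h)=3\int u^2\xi_0\,du .
\end{equation}
\end{lemma}

\begin{proof}
We have $\xi=0$ on $(\lambda,\infty)$. For large $|\zeta|$,
\[
 f(\zeta)+\nu\log\zeta-F(x)=F(x-h/\zeta)-F(x).
\]
The left-hand side is holomorphic on $\HH$, and its imaginary part is bounded with boundary values $-\pi\xi_0$. The right-hand side is real for large real $|\zeta|$ and vanishes at infinity. Hence $\xi_0$ has compact support, and by Poisson's formula both sides equal $\int\xi_0(u)(\zeta-u)^{-1}du$. Expansion in $1/\zeta$ gives \eqref{eq:moments}.

On $u<0$ we have $\xi_0\le0$. So this half-line contributes nonnegatively to $Q(h)$ and nonpositively to $T(h)$. If $\lambda\le0$, then $T(h)\le0\le Q(h)$. If $\lambda>0$, then (ii) gives $Q(h)\ge\lambda^2$ and
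\[
 T(h)\le\lambda^3+3\lambda\int_0^\lambda u(\xi-1)\,du\le\lambda^3+\tfrac32\lambda\big(Q(h)-\lambda^2\big)\le Q(h)^{3/2}.
\]
The last step is the tangent inequality for the convex function $Q\mapsto Q^{3/2}$ at $\lambda^2$. Thus $F$ is convex and self-concordant.

Finally, let $x-h\in\partial K$. The inequality $Q(h)\ge\lambda^2$ at the point $x-th$ reads $F''(x-th)[h,h]\ge(1-t)^{-2}$. So $F(x-th)\to+\infty$ as $t\uparrow1$. By convexity $F$ tends to $+\infty$ along every approach to this boundary point.
\end{proof}

The function $\Phi$ of Theorem~\ref{thm:comp} satisfies the hypotheses. Indeed, its phase at $u$ is the sum of the weights $\kappa_j$ of the pivots that are negative at $ux-h$. In particular $\Phi$ is a barrier, and so $B$ is compact.

\begin{lemma}[Angle inequality]\label{lem:angle}
In the notation of Theorem~\ref{thm:comp}, let $z\in E$, $\zeta\in\HH$ and $\theta=\arg\zeta$. Then
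\[
 \Xi:=\sum_j\kappa_j\arg\sigma_j(\zeta e+z)\ge\min(\kappa\theta,\pi).
\]
\end{lemma}

\begin{proof}
Let $\xi$ and $\lambda$ belong to $\Phi$, the point $e$ and the vector $h=-z$. Regard $\xi$ as a function of $\varphi=\arg(\zeta-u)\in(0,\pi)$, so that $du=\Im\zeta\,\csc^2\varphi\,d\varphi$. Poisson's formula, and \eqref{eq:moments} together with $\Phi'(e)z=0$, give
\[
 \Xi=\int_0^\pi\xi\,d\varphi,\qquad\int_0^\pi\big(\xi-\kappa\one_{(0,\theta)}\big)\csc^2\varphi\,d\varphi=0 .
\]
With $\varphi_1=\arg(\zeta-\lambda)$, we have $1\le\xi\le\kappa$ on $(0,\varphi_1)$ and $\xi=0$ beyond $\varphi_1$. Also $\xi=\kappa$ near $\varphi=0$.

Assume $\Xi<\pi$, and define $\varphi_2$ by $\Xi=\varphi_1+(\kappa-1)\varphi_2$. Then $0<\varphi_2\le\varphi_1$. Since $\kappa\ge2$, we also have $\varphi_1+\varphi_2\le\Xi<\pi$. The function $\xi-\one_{(0,\varphi_1)}-(\kappa-1)\one_{(0,\varphi_2)}$ has integral zero. It is nonpositive on $(0,\varphi_2)$, nonnegative on $(\varphi_2,\varphi_1)$, and zero elsewhere. On these two intervals $\csc^2\varphi-\csc^2\varphi_2$ has the opposite signs. So the integral of this function against $\csc^2\varphi$ is nonpositive, and therefore
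\[
 \kappa\cot\theta\ge\cot\varphi_1+(\kappa-1)\cot\varphi_2 .
\]
Now move $\varphi_1$ and $\varphi_2$ towards each other, keeping $\varphi_1+(\kappa-1)\varphi_2$ fixed. The right-hand side does not increase, because $\csc^2\varphi_1\le\csc^2\varphi_2$ throughout. Hence $\cot\theta\ge\cot(\Xi/\kappa)$, that is, $\Xi\ge\kappa\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Put $b_i=(1-\kappa\alpha_i)_+$. The function \eqref{eq:comp} is logarithmically homogeneous with $\nu=\kappa+\sum b_i=\sum\max(1,\kappa\alpha_i)$. We verify Lemma~\ref{lem:phase} at an interior point $(x,z)$ in a direction $(h,k)$.

The functions $r_i(\zeta)=\rho_i(\zeta x-h)$ map $\HH$ into $\HH$, and so does $g=\prod r_i^{\alpha_i}$. Since $g(\zeta)/\zeta\to\psi(x)$ at infinity, Nevanlinna's representation gives $\Im g(\zeta)\ge\psi(x)\Im\zeta$. Therefore
\[
 y(\zeta)=g(\zeta)e+\zeta z-k
\]
has its imaginary part in $\Omega^\circ$. It follows that $f$ continues to $\HH$, with
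\[
 -\Im f=\sum_j\kappa_j\arg\sigma_j(y)+\sum_ib_i\arg r_i\in[0,\pi\nu].
\]
This proves (i).

For all real $u$ outside a countable set, the functions $r_i$, $g$ and $\sigma_j(y)$ continue analytically to $u$ and do not vanish there. Take such a point $u<\lambda$. Let $I=\{i:r_i(u)<0\}$, so that $\arg g(u)=\theta:=\pi\sum_{i\in I}\alpha_i$. There are four cases.
\begin{itemize}
\item If $I$ is empty, then $ux-h\in C^\circ$. Hence the real vector $y(u)$ is not in $\Omega^\circ$. One of its pivots is negative, and $\xi(u)\ge1$.
\item If $I$ is nonempty and $\theta=0$, then $b_i=1$ for $i\in I$, and $\xi(u)\ge1$.
\item If $0<\theta<\pi$, we apply Lemma~\ref{lem:angle} to $g(u)\in\HH$ and $uz-k\in E$. It gives
\[
 \xi(u)\ge\min\Big(\sum_{i\in I}\kappa\alpha_i,\,1\Big)+\sum_{i\in I}b_i\ge1 .
\]
\item If $\theta=\pi$, then $y(u)$ is real and $-\Phi'(e)y(u)=\kappa g(u)<0$. Again $y(u)\notin\Omega^\circ$, and $\xi(u)\ge1$.
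\end{itemize}
This proves (ii).

The section $z=0$ is $C$, which has optimal parameter $n$ \cite{GT}. The section in which $x$ is confined to a line through $C^\circ$ is the cone over $B$. These two sections give the two optimality statements.
\end{proof}

\section{The case of a dominant exponent}\label{sec:dominant}

In Sections~\ref{sec:extremal} and~\ref{sec:upper} we assume $\alpha_1>\frac12$ and write $\omega=\omega(\alpha)$, $a=(\omega,1,\dots,1)$.

\subsection{The extremal vector}\label{sec:extremal}

\begin{lemma}[Properties of the maximizer]\label{lem:extremal}
Let $h$ be a maximizer in \eqref{eq:omega}. Put $S=\sum_{i\ge2}h_i$, and let $u>0$ be given by $u^2=\sum a_ih_i^2$. There is $w>0$ such that
\begin{equation}\label{eq:idem}
 a_ih_i(1-h_i)=w^2\alpha_i\quad\text{for all }i,\qquad
 \sum a_ih_i=u^2+w^2=\sum a_ih_i^3+\tfrac32w^2=1 .
\end{equation}
Moreover,
\[
 \tfrac12+S\le h_1<1-S,\qquad S<\tfrac14,\qquad u^2\le h_1,\qquad 1<\omega\le2,\qquad \alpha_1/\omega\ge\alpha_i\quad(i\ge2).
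\]
If $\alpha=(1-c,c,0,\dots,0)$, then $\omega=(2-c)/(1+c)$.
\end{lemma}

\begin{proof}
The feasible vector $e_1/(2\alpha_1)$ shows that
\begin{equation}\label{eq:crude}
 \omega\ge\frac{4\alpha_1^3}{3\alpha_1-1}>1 .
\end{equation}
The vector $h$ minimizes $\sum a_is(h_i)$ on the feasible set, and the minimal value is $1$. Since $h_1>0$ and $\omega>1$, all $h_i$ are less than $1$.

Put $w^2=\omega h_1(1-h_1)/\alpha_1$. Varying $h_i$ against $h_1$ gives $h_i(1-h_i)\ge w^2\alpha_i$, with equality if $h_i>0$. If $h_i=0$, the inequality forces $\alpha_i=0$, so equality holds as well. Summing these equations with weights $1$ and $h_i$, we get
\[
 \sum a_ih_i=u^2+w^2,\qquad\sum a_ih_i^3=u^2-\tfrac12w^2 .
\]
Then $1=\sum a_is(h_i)=u^2+w^2$, and \eqref{eq:idem} follows.

In particular $\omega h_1=1-S$, so $h_1<1-S$. The identity $s(x+y)-s(x)-s(y)=6xy(1-x-y)$ gives $\sum_{i\ge2}s(h_i)\le s(S)$. Therefore
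\[
 (1-S)h_1(3-2h_1)=\omega s(h_1)\ge1-s(S)=(1-S)^2(1+2S).
\]
Equivalently, $(h_1-1+S)(h_1-\frac12-S)\le0$. Thus $h_1\ge\frac12+S$, which implies $S<\frac14$ and $\omega\le2$. Next, $u^2\le h_1\sum a_ih_i=h_1$. For $i\ge2$ we have $h_i\le h_1\le1-h_i$, so $h_1(1-h_1)\ge h_i(1-h_i)$. By \eqref{eq:idem} this means $\alpha_1/\omega\ge\alpha_i$.

If $\alpha=(1-c,c,0,\dots,0)$, then $h_i=0$ for $i\ge3$. The displayed inequality is then an equality, so $h_1=\frac12+h_2$. Together with $\alpha\cdot h=\frac12$ this gives $h_2=c/2$ and $\omega=(1-h_2)/h_1=(2-c)/(1+c)$.
\end{proof}

\subsection{The weighted canonical barrier}\label{sec:upper}

Call a probability vector $\beta$ \emph{admissible} if
\begin{equation}\label{eq:adm}
 \sum a_ik_i^3+3U^2\,\beta\cdot k\le\Big(\sum a_ik_i^2+U^2\Big)^{3/2}\qquad\text{for all }k\in\R^n,\ U\in\R .
\end{equation}

\begin{lemma}[Admissible vectors]\label{lem:adm}
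The admissible vectors form a convex set. It contains $\alpha$, every probability vector with all entries at most $\frac12$, and every probability vector $\beta$ such that
\begin{equation}\label{eq:hull}
 \beta_1>\tfrac12,\qquad\beta_i\ge\frac{2\beta_1-1}{2\alpha_1-1}\,\alpha_i\quad(i\ge2).
\end{equation}
\end{lemma}

\begin{proof}
Convexity is clear. We claim that $\beta$ is admissible if $\sum a_is(k_i)\ge1$ for all $k\in[0,1]^n$ with $\beta\cdot k=\frac12$. In \eqref{eq:adm} we may assume $k\ge0$, and by continuity and scaling also $\beta\cdot k=\frac12$. Put $Y=\sum a_ik_i^2$, so that $k_i\le\sqrt Y$. If $Y\ge1$, then
\[
 (Y+U^2)^{3/2}\ge Y^{3/2}+\tfrac32U^2\ge\sum a_ik_i^3+\tfrac32U^2 .
\]
If $Y<1$, then $k\in[0,1]^n$, and the assumption gives
\[
 (Y+U^2)^{3/2}\ge\tfrac32(Y+U^2)-\tfrac12\ge\sum a_ik_i^3+\tfrac32U^2 .
\]
This proves the claim.

The claim applies to $\alpha$ by \eqref{eq:omega}. It applies to $\frac12(e_i+e_j)$, $i\ne j$, because $s(x)+s(1-x)=1$. These midpoints are the vertices of the polytope of probability vectors with entries at most $\frac12$. Finally, under \eqref{eq:hull} put $l=(2\beta_1-1)/(2\alpha_1-1)$. Then
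\[
 \beta=l\alpha+\sum_{i\ge2}(\beta_i-l\alpha_i)(e_1+e_i)
\]
is a convex combination of $\alpha$ and such midpoints.
\end{proof}

\begin{proposition}[Upper bound over the orthant]\label{prop:upper}
For $C=\R^n_+$, the function $F$ in \eqref{eq:weighted} is a barrier with parameter $n-1+\omega$.
\end{proposition}

\begin{proof}
The product in \eqref{eq:weighted} is an analytic diffeomorphism from $[0,\infty)$ onto $[0,1)$. So $F$ is analytic, has the stated parameter, and tends to $+\infty$ at the boundary. It remains to check convexity and self-concordance. By continuity and invariance it suffices to do this at $x=(1,\dots,1)$, $z\ne0$.

For $i\ge1$ put
\[
 \mu_i=a_i+\alpha_it,\qquad\tau_i=\alpha_it/\mu_i,
\]
and put $\mu_0=-t$, $\tau_0=1$. For $v=(v_0,\dots,v_n)$ write $\langle v\rangle=v_0-\sum_{i\ge1}\alpha_iv_i$. Products of vectors are taken entrywise. Then
\begin{equation}\label{eq:bracket}
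 \sum_{i\ge0}\mu_i\tau_iv_i=-t\langle v\rangle,\qquad t\alpha_i(1-\tau_i)=a_i\tau_i\quad(i\ge1).
\end{equation}
We have $F=-\sum a_i\log x_i+f(\vartheta)$ with $\vartheta=\log(\|z\|/\psi)$. From $t\,d\tau_i/dt=\tau_i-\tau_i^2$ we obtain $d\vartheta/dt=\langle\tau\rangle/(2t)$ and
\[
 f'=t,\qquad f''=\frac{2t}{\langle\tau\rangle},\qquad f'''=\frac{4t\langle\tau^2\rangle}{\langle\tau\rangle^3}.
\]

Write a direction as $(h_1,\dots,h_n;\,h_0z+\|z\|\eta)$ with $\eta\perp z$. The first three derivatives of $\vartheta$ in this direction are
\[
 \langle h\rangle,\qquad\|\eta\|^2-\langle h^2\rangle,\qquad2\langle h^3\rangle-6h_0\|\eta\|^2 .
\]
With $\ell=\langle h\rangle/\langle\tau\rangle$, the chain rule gives
\begin{align*}
 Q&=\sum_{i\ge0}\mu_ih_i^2+2t\ell^2\langle\tau\rangle+t\|\eta\|^2,\\
 T&=\sum_{i\ge0}\mu_ih_i^3+3t\ell\langle h^2\rangle-2t\ell^3\langle\tau^2\rangle+3t\|\eta\|^2(h_0-\ell).
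\end{align*}
Substitute $h=k+\ell\tau$. Then $\langle k\rangle=0$, that is, $k_0=\alpha\cdot k$, where the dot product is over $i\ge1$. By \eqref{eq:bracket} all terms odd in $\ell$ cancel, and
\[
 Q=\sum_{i\ge0}\mu_ik_i^2+t\ell^2\langle\tau\rangle+t\|\eta\|^2,\qquad
 T=\sum_{i\ge0}\mu_ik_i^3+3t\ell^2\langle\tau k\rangle+3t\|\eta\|^2k_0 .
\]
From now on sums run over $i\ge1$. Define
\[
 V=\sum\alpha_i(k_i-k_0)^2,\quad W=\ell\Big(\sum a_i\tau_i\Big)^{1/2},\quad
 \beta_i=\frac{a_i\tau_i}{\sum a_j\tau_j},\quad
 \beta_i'=\frac23\alpha_i+\frac{\alpha_i(k_i-k_0)^2}{3V}.
\]
If $V=0$, the term involving $\beta'$ below is absent. Since $\sum\alpha_ik_i^3-k_0^3=\sum\alpha_i(k_i-k_0)^2(k_i+2k_0)$, we arrive at
\begin{equation}\label{eq:normal}
\begin{aligned}
 Q&=\sum a_ik_i^2+tV+W^2+t\|\eta\|^2,\\
 T&=\sum a_ik_i^3+3\big(tV\beta'+W^2\beta+t\|\eta\|^2\alpha\big)\cdot k .
\end{aligned}
\end{equation}
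So $Q\ge0$. By Lemma~\ref{lem:adm}, it remains to show that the probability vectors $\beta'$ and $\beta$ are admissible.

The Cauchy--Schwarz inequality applied to $\sum_j\alpha_j(k_j-k_0)=0$ gives $\alpha_i(k_i-k_0)^2\le(1-\alpha_i)V$. Hence
\[
 \tfrac23\alpha_i\le\beta'_i\le\tfrac13(1+\alpha_i).
\]
Thus $\beta_i'\le\frac12$ for $i\ge2$. If $\beta_1'>\frac12$, then $2\beta_1'-1\le\frac13(2\alpha_1-1)$, and $\beta'$ satisfies \eqref{eq:hull}.

The quantity $a_i\tau_i=a_i\alpha_it/(a_i+\alpha_it)$ increases with $a_i$ and with $\alpha_i$, so $\beta_1$ is the largest entry of $\beta$. Suppose $\beta_1>\frac12$. By \eqref{eq:bracket}, $\beta_i=c_i\alpha_i$ with $c_i$ proportional to $1-\tau_i$. The inequality $\alpha_1/\omega\ge\alpha_i$ gives $c_1\le c_i$. Hence
\[
 2\beta_1-1=c_1\alpha_1-\sum_{j\ge2}c_j\alpha_j\le c_1(2\alpha_1-1)\le c_i(2\alpha_1-1),
\]
and $\beta$ satisfies \eqref{eq:hull}.
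\end{proof}

\subsection{The lower bound}

\begin{proposition}[Lower bound]\label{prop:lower}
For all $C$, $\alpha$ and $B$, every $\nu$-barrier on $K(C,\alpha,B)$ satisfies $\nu\ge n-1+\omega(\alpha)$.
\end{proposition}

\begin{proof}
Restrict $x$ to diagonal matrices and $z$ to a line. We may thus assume that $C=\R^n_+$ and that $B$ is an interval. If $\alpha_1\le\frac12$, the section $z=0$ gives the claim. So let $\alpha_1>\frac12$, and let $h,S,u,w$ be as in Lemma~\ref{lem:extremal}. Since $\omega\le2$, we may assume $\nu\le n+1$. We identify $\R^n$ with the hyperplane $z=0$.

\emph{Step 1: averaging.} The matrix $A=\diag(h_1,\dots,h_n,\frac12)$ generates automorphisms of $K$. Let $\mu$, $Q$, $T$ be the negative gradient, the Hessian and the cubic form of the barrier $F\circ e^{tA}$ at $o=(1,\dots,1,0)$. They are functions of $t\in\R$. By \eqref{eq:barrier} and \eqref{eq:dikin}, the functions $\mu$, $Q$, $Q^{-1}$ and $T$ are bounded. Since $Ao=h$,
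\begin{equation}\label{eq:flow}
 \dot\mu(k)=\mu(Ak)-Q(h,k),\qquad\dot Q(k,k)=2Q(Ak,k)-2T(h,k,k).
\end{equation}
A bar will denote the limit of $L^{-1}\int_0^L$ along a sequence $L\to\infty$ for which the finitely many means below exist. The derivative of a bounded function has mean zero.

Let $N$ be the $Q$-unit normal to $\R^n$. Then $Q(AN,N)=\frac12$, because $(A-\frac12)N\in\R^n$. Put
\[
 y=\sqrt{Q(h)}/u,\qquad v=h_1h-Ah\in\R^n .
\]
From \eqref{eq:flow} we get
\[
 \frac{d}{dt}\log(Q^{-1})_{zz}=-\dot Q(N,N)=2T(h,N,N)-1,\qquad
 \frac{d}{dt}\log y=h_1-\frac{Q(v,h)+T(h)}{Q(h)} .
\]
The vectors $h/y\pm wN$ have unit length. Add the self-concordance inequalities for these two vectors and multiply by $y/2$. This gives
\[
 u^2\,\frac{T(h)}{Q(h)}+3w^2T(h,N,N)\le y .
\]
Taking means, we obtain $u^2h_1+\frac32w^2\le\overline{y+Q(v,h)y^{-2}}$. Put $Z=\sum_{i\ge2}v_ih_i$ and $\zeta=Q(v,h)-Z$. Then $u^2h_1=\sum a_ih_i^3+Z$, so \eqref{eq:idem} yields
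\begin{equation}\label{eq:mean}
 0\le\overline{y+(Z+\zeta)y^{-2}-1-Z}.
\end{equation}

\emph{Step 2: pointwise estimates.} We have $v_1=0$ and $0\le v_i\le h_i(1-S-h_i)$ for $i\ge2$. The function $x(1-S-x)^2$ increases on $[0,S]$, because $S\le\frac14$. Hence
\begin{equation}\label{eq:v}
 \sum v_i^2\le S^2(1-2S)^2\le\tfrac1{64},\qquad0\le v_ih_i\le Z\le S/8\le\tfrac1{32}.
\end{equation}

Let $f_1,\dots,f_n$ be the basis of $\R^n$ that is $Q$-dual to $e_1,\dots,e_n$. By \eqref{eq:dikin}, $|k_i|\le\sqrt{Q(k)}$ for $k\in\R^n$. So $Q(f_i)\le1$ and $uy\ge h_1$. Also $1\le\sqrt{Q(e_i)}\le\mu(e_i)$. Thus the numbers $\delta_i=\mu(e_i)-1$ are nonnegative, with sum $\nu-n\le1$, and
\[
 Q(e_i-f_i)=Q(e_i)-2+Q(f_i)\le(1+\delta_i)^2-1\le3\delta_i .
\]
Put $\epsilon=\sum_{i\ge2}\delta_i$. Since $\zeta=\sum_{i\ge2}v_iQ(e_i-f_i,h)$, the Cauchy--Schwarz inequality and \eqref{eq:v} give $|\zeta|\le\frac18uy\sqrt{3\epsilon}$.

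With $M=1+1/y$, the function under the bar in \eqref{eq:mean} equals
\[
 (\tfrac12-Z)(y^2-1)+\zeta-(\tfrac12-ZM^2)(1-y)^2+\frac{\zeta M}{y}(1-y).
\]
From $1/y\le u/h_1$, $u^2\le h_1$ and $h_1\ge\frac12$ we get $M^2\le(1+\sqrt2)^2<6$ and $uM\le2$. So the last two terms are together at most
\[
 -\tfrac5{16}(1-y)^2+\tfrac14\sqrt{3\epsilon}\,|1-y|\le\tfrac3{20}\epsilon .
\]

\emph{Step 3: conclusion.} The first equation in \eqref{eq:flow} gives $\overline{Q(h,k)}=\bar\mu(Ak)$. Taking $k=v$ and $k=h$, we find
\[
 \bar\zeta=\sum_{i\ge2}\bar\delta_iv_ih_i\le\tfrac1{32}\bar\epsilon,\qquad
 u^2\big(\overline{y^2}-1\big)=(\nu-n+1-\omega)h_1^2-\sum_{i\ge2}\bar\delta_i(h_1^2-h_i^2).
\]
Here $(h_1^2-h_i^2)/u^2\ge h_1-h_i\ge\frac12$, and $\frac12-Z\ge\frac{15}{32}$. Inserting these estimates into \eqref{eq:mean}, we obtain
\[
 0\le(\tfrac12-Z)\frac{h_1^2}{u^2}\,(\nu-n+1-\omega)-\Big(\frac{15}{64}-\frac1{32}-\frac3{20}\Big)\bar\epsilon .
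\]
The last bracket is positive. Hence $\nu\ge n-1+\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower}. Apply Theorem~\ref{thm:comp} to the Lorentz cone with $\Phi=-\log(u^2-\|z\|^2)$, $e=(1,0)$ and $\kappa=2$. It shows that \eqref{eq:simple} is a barrier with parameter $n+(2\alpha_1-1)_+$, which proves (a). Part (b) is Proposition~\ref{prop:upper} for orthants and Proposition~\ref{prop:lorentz} in the appendix for Lorentz cones. Finally, put $\alpha_1=\frac12+x$ with $0<x\le\frac12$. By \eqref{eq:crude}, the inequality $2\alpha_1-\omega<\frac16$ follows from $24x^3-3x+\frac12>0$. This holds because the minimum of the left-hand side on $x\ge0$ is $\frac12-1/\sqrt6$.
\end{proof}

\section{The four-dimensional cones}\label{sec:four}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Rows 1--3 are cases of Theorem~\ref{thm:main}. In row 2 the base is $L_3$, with pivots $z$ and $d$. Row 4 follows from Theorem~\ref{thm:comp} with $\Omega=\R^2_+$, weights $(1,1/b)$ and $e=(1,1)$.

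For the other rows we use a bound of Fawzi and Saunderson \cite{FS}. The closed hypograph of a concave $1$-homogeneous function on the open orthant of $\R^k$ has optimal parameter at least $k+1$. The cones in rows 14 and 15 are such hypographs with $k=3$, and the upper bound $4$ is the dimension. The cone in row 16 is linearly isomorphic to the dual of the cone in row 15. In rows 5--11 the section $y=0$ (the section $w=0$ in row 5) is isomorphic to such a hypograph with $k=2$. So $\nu\ge3$ in these rows.

Let $\phi_1,\phi_2,\phi_3$ be the functions listed in one of the rows 5--11. We claim that $-\sum\log\phi_j$ satisfies Lemma~\ref{lem:phase} with $\nu=3$. Fix an interior point $\hat x$ and a vector $h$. Consider the $1$-homogeneous functions $\phi$ for which $\phi(\zeta\hat x-h)$ continues to $\HH$ with
\[
 \Im\phi(\zeta\hat x-h)\ge\phi(\hat x)\Im\zeta .
\]
They form a convex cone, which contains the linear forms. It contains $-l_1^2/l_2$ for linear forms $l_1,l_2$ with $l_2(\hat x)>0$, as polynomial division shows. It contains the weighted geometric means of members that are positive at $\hat x$, by the argument in the proof of Theorem~\ref{thm:comp}. Hence it also contains
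\[
 l\log(\phi/l)=\lim_{\varepsilon\downarrow0}\,(l^{1-\varepsilon}\phi^\varepsilon-l)/\varepsilon
\]
for a linear form $l$ and a member $\phi$, both positive at $\hat x$. So it contains every $\phi_j$, which proves (i). At a generic real $u<\lambda$, consider the first $\phi_j$ in the list whose boundary value is not positive. Its value is real, because the preceding ones are positive. Hence it is negative, which proves (ii).

The cones in rows 12 and 13 are given by $0<w<d^{\gamma/2}z^{1-\gamma/2}$ and by $0<z<w^cd^{1-c}$ with $c=2/(2-\gamma)$, respectively. Let $(x^*,y^*,z^*,w^*)$ be a dual vector with $x^*>0$. Minimizing its pairing with $(x,y,z,w)$ over $y$, at fixed $(d,z,w)$, gives
\[
 \tfrac12x^*d+\tfrac12d^*z+w^*w,\qquad d^*=2z^*-(y^*)^2/x^* .
\]
Up to scaling of coordinates, the dual of $\{0\le v_0\le v_1^cv_2^{1-c}\}$ is $\{v_1,v_2\ge0,\ v_0\ge-v_1^cv_2^{1-c}\}$. Hence the duals of the cones in rows 12 and 13 are isomorphic to those in rows 8 and 9, with $\gamma$ replaced by $2-\gamma$.
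\end{proof}

\section{Conclusion}

The optimal barrier parameter is now known for every generalized power cone, together with a barrier that attains it. If no exponent exceeds $\frac12$, the norm constraint does not raise the parameter above the rank of the base, whichever homogeneous cone is taken as base. In this case the optimal barrier is elementary. In the other case its evaluation requires solving one monotone scalar equation.

Two cases are not settled here. The first is a dominant exponent over a homogeneous cone of rank at least three other than the orthant. There our bounds leave a gap smaller than $1/6$. The second consists of the strictly asymmetric two-sided cones that are not covered by the optimality statements of Theorem~\ref{thm:comp}.

\appendix
\section{Power cones over a Lorentz cone}

We use the following criterion \cite[Theorem~2]{H22}. A logarithmically homogeneous function with parameter $\nu\ge2$ and positive definite Hessian is self-concordant if and only if
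\begin{equation}\label{eq:proj}
 |T(h)|\le\gamma\,Q(h)^{3/2}\quad\text{for all }h\in\ker F'(x),\qquad\text{where }\gamma=\frac{\nu-2}{\sqrt{\nu(\nu-1)}} .
\end{equation}

\begin{proposition}[Upper bound in rank two]\label{prop:lorentz}
If $C$ is a Lorentz cone and $\alpha_1>\frac12$, then \eqref{eq:weighted} is a barrier with parameter $\nu=1+\omega$.
\end{proposition}

\begin{proof}
In suitable coordinates $(x_1,x_2,y)$ the pivots are $\rho_j=x_j$ and $\rho_i=x_i-\|y\|^2/x_j$, where $\{i,j\}=\{1,2\}$. Analyticity, homogeneity and the behavior at the boundary are as in Proposition~\ref{prop:upper}, whose notation we keep. By invariance and continuity we may work at $x_1=x_2=1$, $y=0$, $z\ne0$.

Let the direction have an additional $y$-component $v$. Along the line with parameter $\varepsilon$,
\[
 \rho_i=1+\varepsilon h_i-\varepsilon^2\|v\|^2(1-\varepsilon h_j)+O(\varepsilon^4).
\]
On the line with $v=0$, the partial derivative of \eqref{eq:weighted} with respect to $\rho_i$ is
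\[
 -\mu_i\big(1-\varepsilon(h_i-2\ell\tau_i)\big)+O(\varepsilon^2),
\]
because the derivative of $t$ is $2t\ell$. So \eqref{eq:normal} acquires the additional terms
\[
 Y^2=2\mu_i\|v\|^2\quad\text{in }Q,\qquad\tfrac32Y^2\big(k_1+k_2+\ell(\tau_j-\tau_i)\big)\quad\text{in }T .
\]
In particular $Q$ is positive definite.

The kernel of $F'$ is given by $\omega k_1+k_2=0$, so we write $(k_1,k_2)=\chi(1,-\omega)$. By Lemma~\ref{lem:extremal},
\[
 \alpha_1=\frac{2\omega-1}{\nu},\qquad\alpha_2=\frac{2-\omega}{\nu},\qquad\alpha_1-\omega\alpha_2=\omega-1 .
\]
Put
\[
 R=\omega\nu+t\nu^2\alpha_1\alpha_2,\qquad\theta=\sqrt{\omega\nu/R}\le1,\qquad X=\chi\sqrt R .
\]
Then $(\omega-1)/\sqrt R=\gamma\theta$. We have $V=\nu^2\alpha_1\alpha_2\chi^2$. When $V\ne0$, we have $\beta'=(\omega,1)/\nu$ and hence $\beta'\cdot k=0$. Furthermore,
\[
 \beta=\frac\nu R(\omega\alpha_1\mu_2,\ \alpha_2\mu_1),\qquad
 \sum a_l\tau_l=\frac{tR}{\nu\mu_1\mu_2},\qquad
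 \tau_1-\tau_2=\frac{t(\omega-1)}{\mu_1\mu_2}.
\]
Substitution gives $Q=X^2+W^2+t\|\eta\|^2+Y^2$ and
\[
 \frac T\gamma=\theta^3(3XW^2-X^3)+3\theta\Big(t\|\eta\|^2X+Y^2\big(-\tfrac12X\pm cW\big)\Big),\qquad
 c=\frac12\sqrt{\frac{t\nu}{\mu_1\mu_2}} .
\]
Now $\mu_1\mu_2\ge t(\alpha_1+\omega\alpha_2)$, and $3(\alpha_1+\omega\alpha_2)-\nu=2\nu\alpha_1\alpha_2\ge0$. Hence $c\le\sqrt3/2$. With $U^2=t\|\eta\|^2+Y^2$ we can therefore write
\[
 T/\gamma=\theta^3(3XW^2-X^3)+3\theta U^2\,b\cdot(X,W),
\]
where $b$ lies in the triangle with vertices $(1,0)$ and $(-\frac12,\pm\frac{\sqrt3}2)$.

The cubic $3XW^2-X^3$ is invariant under the rotations that permute these vertices. By convexity it suffices to consider $b=(1,0)$. On the sphere $X^2+W^2+U^2=1$ we have $|3X-4X^3|\le1$ and $3|X|U^2\le2/\sqrt3<\frac32$. So in this case
\[
 |T|/\gamma=\big|\theta^3(3X-4X^3)+3(\theta-\theta^3)XU^2\big|\le\theta^3+\tfrac32(\theta-\theta^3)\le1 .
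\]
This is \eqref{eq:proj}.
\end{proof}

\end{document}
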